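\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\At}{\mathit{At}}

\title{Nested Aggregates as Short Propositional Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aggregates let an answer set program count, add and compare the weights of
the conditions that hold. Ferraris defined stable models for formulas in which
aggregates may be nested, and proved that every such formula is strongly
equivalent to a propositional one. His translation is exponential. We show
that for sum, count, average, product, minimum and maximum, with the usual
comparisons, a propositional formula of polynomial size and logarithmic depth
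is enough. It has no new atoms, its size bound depends neither on the weights
nor on the depth of nesting, and for rational weights and bounds it can be
computed in polynomial time. Implication is essential for this result, even
when all aggregates are monotone. For nested monotone sums with polynomially
bounded nonnegative integer weights, we prove that a formula of size $s$
requires, in the worst case, a nested expression of size
$s^{\Theta(\log s/\log\log s)}$.
\end{abstract}

\section{Introduction}

In answer set programming, a search problem is described by a logic program,
and its solutions are read off the stable models of the program
\citep{gel88}. Such descriptions often need to say that the weights of the
true conditions in some list add up to at least a given bound, or have a given
average, and so on. Constructs that say this are called aggregates.

\citet{fer08} gave a semantics in which aggregates behave like connectives.
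They can appear anywhere in a formula, and their arguments can contain further
aggregates. His central theorem about them (Proposition~12 of that paper) is
that they are abbreviations: each aggregate is strongly equivalent to a
propositional combination of its arguments, so that one can take the place of
the other in any program. For a monotone aggregate no implication is needed
(his Proposition~13), and the result is a nested expression in the sense of
\citet{lif99}.

These theorems do not tell us how much an aggregate abbreviates. The formula
given for an aggregate with $n$ arguments has up to $2^n$ conjunctive terms.
The polynomial translations of \citet{fer05} and \citet{alv15} introduce new
atoms, and so give up strong equivalence. Circuit complexity offers a short
classical formula for a single sum, but that formula repeats each argument
polynomially many times. If aggregates are nested to depth~$d$ in a formula of
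size~$s$, replacing them one at a time gives only the bound $s^{O(d)}$.

In this paper we remove the dependence on $d$. We call an aggregate
\emph{standard} if it compares a sum, count, average, product, minimum or
maximum with a bound by one of $<,\le,=,\ne,\ge,>$. Our main result is that
every formula with standard aggregates is strongly equivalent to a
propositional formula of polynomial size over the same atoms. The weights can
be arbitrary real numbers. The proof rests on a short formula for a weighted
sum that repeats its $i$-th argument only $i^{O(1)}$ times, however many
arguments there are and in whatever order they are listed.

We then ask whether the theorem about monotone aggregates can be improved in
the same way. It cannot. There are nested monotone sums for which replacing
one aggregate at a time is optimal, up to a constant factor in the exponent,
among all translations into nested expressions. The worst-case sizes that we
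obtain are as follows.

\begin{center}
\begin{tabular}{|l|l|l|}
\hline
aggregates (nested to any depth) & target & size\\
\hline\hline
standard, real weights & propositional formula & $s^{O(1)}$\\
\hline
$sum\ge N$, all weights $1$ & nested expression & $s^{O(1)}$\\
\hline
$sum\ge N$, integer weights in $[0,s^{O(1)}]$ & nested expression
 & $s^{\Theta(\log s/\log\log s)}$\\
\hline
\end{tabular}
\end{center}

\noindent
In the last two rows, the given formula may contain implications other than
negations only in the scope of negation. The lower bound does not depend on
any conjecture.

Section~\ref{sec:def} reviews formulas with aggregates.
Section~\ref{sec:results} states the results and compares them with earlier
work. The proofs are collected in Section~\ref{sec:proofs}, and
Section~\ref{sec:concl} concludes.

\section{Formulas with aggregates}\label{sec:def}

\subsection{Syntax and semantics}

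The definitions in this subsection are those of \citet{fer08}.
\emph{Formulas} are formed from atoms and $\bot$ by the binary connectives
$\wedge,\vee,\to$ and by \emph{aggregates}
\begin{equation}\label{aggregate}
op\langle\{F_1=w_1,\dots,F_n=w_n\}\rangle\prec N .
\end{equation}
Here $F_1,\dots,F_n$ are formulas, the weights $w_i$ and the bound $N$ are
real numbers, $op$ maps multisets of reals to
$\mathbb{R}\cup\{-\infty,+\infty\}$, and $\prec$ is a binary relation. We
write $\neg F$ for $F\to\bot$ and $\top$ for $\neg\bot$. A formula without
aggregates is \emph{propositional}. A \emph{nested expression} is a formula
formed from atoms and $\bot$ by $\wedge$, $\vee$ and $\neg$. A \emph{theory}
is a set of formulas. A \emph{nondisjunctive program} is a set of rules
$G\to h$, where $G$ is a nested expression and $h$ is an atom or $\bot$.

Like a connective, aggregate~(\ref{aggregate}) has a \emph{truth function}
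$f:\{0,1\}^n\to\{0,1\}$. It is defined by $f(x)=1$ iff
$op(\{w_i:x_i=1\})\prec N$, where the braces denote a multiset. Truth
functions determine in the usual way when a set $X$ of atoms satisfies a
formula ($X\models F$). The \emph{reduct} $F^X$ has $\bot$ in place of the
maximal subformulas of $F$ that $X$ does not satisfy. A \emph{stable model}
of a theory $\Gamma$ is a set $X$ that is minimal among the sets satisfying
$\{F^X:F\in\Gamma\}$.

\subsection{Strong equivalence}

For $Y\subseteq X$ we write $(Y,X)\models F$ for $Y\models F^X$. This
relation has a recursive description. The pair $(Y,X)$ satisfies an atom $a$
iff $a\in Y$, and it does not satisfy $\bot$. If $F$ is obtained from
$F_1,\dots,F_n$ by a connective or an aggregate with truth function $f$, and
$y_i$ is the truth value of $(Y,X)\models F_i$, then
\begin{equation}\label{pair}
(Y,X)\models F\quad\text{iff}\quad X\models F\text{ and }f(y_1,\dots,y_n)=1 .
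\end{equation}
The following properties are immediate.
\begin{enumerate}
\item[(P1)] $(Y,X)\models F$ implies $X\models F$. The converse holds if $X$
and $Y$ contain the same atoms of $F$.
\item[(P2)] $(Y,X)\models\neg F$ iff $X\not\models F$.
\item[(P3)] If $f$ is monotone, as it is for $\wedge$ and $\vee$, then the
condition $X\models F$ in~(\ref{pair}) follows from the other one by~(P1),
and can be dropped.
\end{enumerate}

Theories $\Gamma_1$ and $\Gamma_2$ are \emph{strongly equivalent} if adding
the same theory to both always produces theories with equal stable models.
This is the case iff $\Gamma_1$ and $\Gamma_2$ are satisfied by the same pairs
$(Y,X)$; see \citet{lif01} and
\citet[Propositions~3, 5 and~12]{fer08}. We use only this criterion. By~(P1),
strongly equivalent formulas are classically equivalent.

\subsection{Size}

The \emph{size} of a formula is the number of nodes in its syntax tree, in
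which aggregate~(\ref{aggregate}) is one node with $n$ children. Weights and
bounds are not counted. The size of a program is the sum of the sizes of its
rules. The \emph{depth} of a formula is the height of its tree, and its
\emph{nesting depth} is the largest number of aggregates on a branch.
The symbol $\log$ denotes the logarithm to base~2.

It is convenient to keep the formulas above apart from \emph{Boolean
formulas}, which are always read classically. These are formed from variables
and the constants $0,1$ by negation and binary $\wedge$, $\vee$ and $\oplus$
(exclusive or). A Boolean formula is \emph{monotone} if its only connectives
are $\wedge$ and $\vee$.

\section{Short formulas for aggregates}\label{sec:results}

\subsection{Aggregates as propositional formulas}\label{sec:main}

Aggregate~(\ref{aggregate}) is \emph{standard} if $op$ is one of $sum$,
$count$, $avg$, $prod$, $min$, $max$, and $\prec$ is one of
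$<,\le,=,\ne,\ge,>$. On the empty multiset we give these six functions the
values $0,0,0,1,+\infty,-\infty$ respectively. (The choice for $avg$ does not
matter.)

\begin{proposition}\label{prop:main}
There is a constant $c$ such that every formula $F$ of size $s\ge2$ whose
aggregates are standard is strongly equivalent to a propositional formula
that contains only atoms of $F$, has size at most $s^c$ and has depth at most
$c\log s$. If the weights and bounds are rational numbers written in binary,
this formula can be computed in polynomial time.
\end{proposition}

A theory can be translated formula by formula, and the result has the same
stable models in every context.

Some restriction on the aggregates is necessary. With weights
$1,2,4,\dots,2^{n-1}$ and a suitable $op$, any Boolean function of $n$
variables is the truth function of an aggregate, and most of these functions
need formulas of size $\Omega(2^n/\log n)$ \citep{rio42}.

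The proposition below is what allows us to handle nesting. The arguments of
the aggregate may be listed in any order, which need not be related to their
weights.

\begin{proposition}\label{prop:occ}
There is a constant $c$ such that the truth function $f(x_1,\dots,x_n)$ of
every standard aggregate is expressed by a Boolean formula in which each $x_i$
occurs at most $i^c$ times. For rational weights and bound, this formula can be
computed in polynomial time.
\end{proposition}

We apply it with the arguments in order of decreasing size. The $i$-th
argument then accounts for at most a fraction $1/i$ of the size of the
aggregate, and this pays for repeating it $i^c$ times.

Read classically, Proposition~\ref{prop:main} extends the depth reduction
theorem of \citet{spi71} to threshold gates of unbounded fan-in.

\begin{corollary}
A formula with $s\ge2$ nodes, whose gates are linear threshold functions with
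any fan-in and any real weights, is equivalent to a formula of depth
$O(\log s)$ built with $\neg$ and binary $\wedge$ and $\vee$.
\end{corollary}

\subsection{Example}

A classically equivalent formula is not enough for
Proposition~\ref{prop:main}. Consider the aggregate
$$
sum\langle\{p=1,q=1\}\rangle\ne1 ,
$$
discussed by \citet{fer08}. It is classically equivalent to the formula
$\Psi=(p\wedge q)\vee(\neg p\wedge\neg q)$. But the pair
$(\emptyset,\{p,q\})$ satisfies the aggregate and not $\Psi$, because in a
pair $(Y,X)$ the formula $\neg p$ says that $p\notin X$, and we need to say
that $p\notin Y$.

Let $E$ be $(p\vee\neg p)\wedge(q\vee\neg q)$. For
$Y\subseteq X\subseteq\{p,q\}$, the pair $(Y,X)$ satisfies $E$ iff $Y=X$. When
$Y\ne X$, it satisfies $p\to E$ iff $p\notin Y$. So the aggregate is strongly
equivalent to
$$
\neg\neg\Psi\wedge\big(E\vee(p\wedge q)\vee((p\to E)\wedge(q\to E))\big).
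$$
Our translation ends with a step of this kind.

\subsection{Monotone aggregates}\label{sec:mon}

A \emph{weight expression} is a formula formed from atoms, $\bot$ and
negations $\neg G$, where $G$ is any formula with standard aggregates, by
means of $\wedge$, $\vee$ and aggregates
\begin{equation}\label{monsum}
sum\langle\{F_1=w_1,\dots,F_n=w_n\}\rangle\ge N
\end{equation}
with nonnegative integer weights. By the weights of a weight expression we
mean those outside the scope of negation. If all of them equal~1, we speak of
a \emph{cardinality expression}. The aggregates~(\ref{monsum}) are monotone,
so every weight expression is strongly equivalent to a nested expression. We
want to know how long that nested expression has to be.

Call a pair of integers $(\ell,d)$ \emph{admissible} if $\ell\ge32$ is a
multiple of~8, $d\ge1$, and $(4\ell)^d\le2^{\ell/2}$. For such a pair, let
$K=2^{4\ell}$, and take the complete tree of height $d$ in which every inner
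node $v$ has $4\ell$ children $vi$ ($0\le i<4\ell$). For a leaf $v$, let $D_v$
be an atom $z_v$. For an inner node $v$, let $D_v$ be
\begin{equation}\label{hard}
sum\langle\{D_{v0}=2^0,\dots,D_{v(4\ell-1)}=2^{4\ell-1},\
z_{v,1}=1,\dots,z_{v,K}=1\}\rangle\ge K .
\end{equation}
All atoms $z_v$ and $z_{v,t}$ are distinct. Let $D(\ell,d)$ be the formula at
the root. It is a weight expression of nesting depth $d$, without negation, in
which no atom occurs twice. Its size $s$ satisfies
\begin{equation}\label{hardsize}
2^{4\ell}<s\le2^{\ell/2}(K+2)\le2^{5\ell},
\end{equation}
so its weights are smaller than $s$.

\begin{proposition}\label{prop:lower}
There is a constant $\varepsilon>0$ with the following property. Let
$(\ell,d)$ be admissible, let $s$ be the size of $D=D(\ell,d)$, and let $q$ be
an atom not occurring in $D$. Then
\begin{enumerate}
\item[(a)] every nested expression strongly equivalent to $D$, and
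\item[(b)] every nondisjunctive program strongly equivalent to $D\to q$
\end{enumerate}
has size at least $s^{\varepsilon d}$.
\end{proposition}

For a given $\ell$, the largest admissible $d$ is
$\lfloor\ell/(2\log4\ell)\rfloor$, and by~(\ref{hardsize}) the bound is then
$s^{\Omega(\log s/\log\log s)}$. On the other hand, $D$ has a strongly
equivalent propositional formula of polynomial size. Thus implication can
save a superpolynomial factor on aggregates for which the semantics does not
require it.

The next proposition shows that the lower bound has the right order in the
exponent, and that it depends on the presence of weights.

\begin{proposition}\label{prop:upper}
\begin{enumerate}
\item[(a)] For every $k$ there is a constant $c$ such that every weight
expression of size $s\ge4$, with weights at most $s^k$ and nesting depth at
most $d$ ($d\ge1$), is strongly equivalent to a nested expression of size at
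most $s^{\,c\min(d,\,\log s/\log\log s)}$.
\item[(b)] There is a constant $c$ such that every cardinality expression of
size $s\ge2$ is strongly equivalent to a nested expression of size at most
$s^c$.
\end{enumerate}
No new atoms are needed in either case.
\end{proposition}

\subsection{Relationship with other work}

\subsubsection{Translations of aggregates}

\citet{fer08} represents~(\ref{aggregate}) by a conjunction with one
implication for each $x$ such that $f(x)=0$. Proposition~\ref{prop:main} keeps
his target language and his notion of equivalence, and for standard aggregates
it lowers the size from exponential to polynomial.
Propositions~\ref{prop:lower} and~\ref{prop:upper} determine how far his
translation of monotone aggregates can be shortened in the case of sums with
polynomially bounded weights.

\citet{fer05} translate weight constraints over literals into nested
expressions of exponential size. They also give a translation with new atoms,
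which is polynomial for small integer weights. The closest later result is due
to \citet{alv15}. They rewrite the common aggregates over literals, monotone
or not, into disjunctive programs with monotone sums, in polynomial time.
Their translation is used in practice. It preserves stable models only up to
auxiliary atoms, and its output still contains aggregates. A propositional
representation for a different semantics, that of Gelfond and Zhang, is given
by \citet{cab19}.

The use of $a\to E$ in place of $\neg a$ is in the spirit of the translation
of \citet{fri78}, which replaces $\bot$ by a fixed formula. It serves the
purpose for which \citet{alv15} use saturation of auxiliary atoms.

\subsubsection{Threshold functions}

A single threshold function is known to have a Boolean formula of polynomial
size; see, for instance, \citet{gol92}. We have not found in the literature a
polynomial bound for trees of weighted threshold gates of unbounded depth and
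fan-in.

Lemma~\ref{lem:reduce} below is a variant of the theorem of \citet{fra87}, who
shorten the coefficients of a linear inequality by simultaneous Diophantine
approximation. The idea of combining several approximations lexicographically
is theirs. We need more: the right-hand side varies with the input, and its
shortened form has to be computed in logarithmic depth. For this reason we
approximate the original weight vector in every round, and not the remainder
left by the previous round.

\subsubsection{Monotone formulas}

For a single monotone threshold function, \citet{val84} gives monotone
formulas of polynomial size when all weights are~1, and \citet{bei06} give
size $n^{O(\log n)}$ for arbitrary weights. Superpolynomial gaps between
monotone and general formulas are known for other functions \citep{raz92}. So
are gaps between monotone Boolean formulas and monotone formulas whose gates
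pass real numbers to each other \citep{rez20}. In
Proposition~\ref{prop:lower} the hard function is a read-once tree of
threshold gates, which pass truth values only.

Two ideas in the proof of that proposition come from earlier work.
Aggregate~(\ref{hard}) matches the subsets of a few arguments with a long chain
of sets of other arguments, as does the access structure of \citet{csi97}.
Letting the density of a set of inputs fall, and then restoring it by passing
to a smaller instance, is the method of \citet{kar90} and \citet{gri95}.

\section{Proofs}\label{sec:proofs}

We use four published results. Circuits have gates of fan-in at most~2, and a
\emph{$b$-bit integer} is an integer of absolute value less than $2^b$.

\begin{enumerate}
\item[(F1)] \citep[Proposition~1.39]{lll82} Given $\xi\in\mathbb{Q}^m$ and a
rational $\delta$ with $0<\delta<1$, one can find in polynomial time a vector
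$p\in\Z^m$ and an integer $q$ such that $\|q\xi-p\|_\infty\le\delta$ and
$1\le q\le2^{m(m+1)/4}\delta^{-m}$.
\item[(F2)] \citep[Chapter~3]{weg87} The product and the comparison of two
$b$-bit integers, and the sum of $b$ such integers, are computed by circuits
of depth $O(\log b)$ that can be constructed in time polynomial in $b$.
\item[(F3)] \citep{spi71,weg83} There is a constant $\kappa$ such that a
Boolean formula with at most $L$ leaves ($L\ge2$) can be converted in
polynomial time into an equivalent formula of depth at most $\kappa\log L$
formed from literals and constants by $\wedge$ and $\vee$. If the given formula
is monotone, the result can be taken to be monotone.
\item[(F4)] \citep{val84} For every $t$, the function
``$x_1+\dots+x_n\ge t$'' has a monotone formula with $O(n^{5.3})$ leaves.
\end{enumerate}

\subsection{Proof of Proposition~\ref{prop:occ}}

\begin{lemma}\label{lem:reduce}
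There is a constant $c_0$ with the following property. Given a vector $w$ of
$m\ge1$ integers of $b$ bits, one can compute in time polynomial in $m+b$ a
vector $W\in\Z^m$ and a circuit of depth $O(\log(m+b))$ for a function $\rho$
from $b$-bit integers to integers, such that
\begin{enumerate}
\item[(i)] the entries of $W$ and the values of $\rho$ have $c_0m^4$ bits, and
\item[(ii)] $\sgn(w\cdot x-\theta)=\sgn(W\cdot x-\rho(\theta))$ for all
$x\in\{0,1\}^m$ and all $b$-bit integers~$\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
By $\|\cdot\|$ we denote the Euclidean norm. The \emph{leading sign} of a
finite sequence of numbers is the sign of its first nonzero term, and is 0 if
there is no such term. Let $Q=2^{m(m+1)/4}(4m)^m$.

\medskip\noindent{\bf Step 1: approximations of $w$.}
For $j=1,2,\dots$ we define a vector $p_j\in\Z^m$ and a rational
$\alpha_j>0$. Let $\pi_j$ be the orthogonal projection onto the orthogonal
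complement of the span of $p_1,\dots,p_{j-1}$.
\begin{itemize}
\item If $\|\pi_jw\|<1$, set $p_j=w$, $\alpha_j=1$ and $k=j$, and stop.
\item Otherwise take the integer $e\ge0$ with $2^e\le\|\pi_jw\|<2^{e+1}$.
Apply~(F1) to $w/2^e$ with $\delta=1/(4m)$ to obtain $p_j$ and $q$, and set
$\alpha_j=q/2^e$.
\end{itemize}
In both cases
\begin{equation}\label{approx}
\|\alpha_jw-p_j\|_\infty\le\frac1{4m}.
\end{equation}
Let $u_j=\pi_jp_j$. In the second case $1\le\|\alpha_j\pi_jw\|<2Q$, and
$\|u_j-\alpha_j\pi_jw\|\le1/4$ by~(\ref{approx}). Hence $0<\|u_j\|\le3Q$, and
$p_j$ is linearly independent of the earlier vectors. So the process stops
with $k\le m+1$, and $\|u_k\|<1$. Since $\alpha_j\le Q$, the entries of every
$p_j$ have $b+O(m^2)$ bits. It follows that the process takes polynomial time.

Given $\theta$ and $x$, define the integers
$$
\theta_j=\lfloor\alpha_j\theta+1/2\rfloor,\qquad
y_j=p_j\cdot x-\theta_j\qquad(1\le j\le k).
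$$
By~(\ref{approx}), $|y_j-\alpha_j(w\cdot x-\theta)|\le3/4$. So every nonzero
$y_j$ has the sign of $w\cdot x-\theta$. Also $y_k=w\cdot x-\theta$. Therefore
the leading sign of $y_1,\dots,y_k$ is $\sgn(w\cdot x-\theta)$.

\medskip\noindent{\bf Step 2: short vectors.}
Let $g_j$ be the determinant of the Gram matrix of $p_1,\dots,p_{j-1}$, with
$g_1=1$. It is a positive integer, and
$$
g_j=\prod_{i<j}\|u_i\|^2\le(3Q)^{2m}.
$$
Write $u_j=p_j-\sum_{i<j}\gamma_{ji}p_i$. The coefficients $\gamma_{ji}$ solve
the equations $u_j\cdot p_i=0$ ($i<j$), whose matrix is that Gram matrix. By
Cramer's rule, the numbers $c_{ji}=g_j\gamma_{ji}$ are integers of length
polynomial in $m+b$. Define
$$
v_j=g_jp_j-\sum_{i<j}c_{ji}p_i,\qquad
t_j=g_j\theta_j-\sum_{i<j}c_{ji}\theta_i .
$$
Then $v_j=g_ju_j$ is an integer vector with $\|v_j\|\le(3Q)^{2m+1}$, and
$$
v_j\cdot x-t_j=g_jy_j-\sum_{i<j}c_{ji}y_i .
$$
As $g_j>0$, the sequence of the numbers $v_j\cdot x-t_j$ has the same leading
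sign as $y_1,\dots,y_k$.

\medskip\noindent{\bf Step 3: one inequality.}
Let $R=1+\max_j\|v_j\|_1$ and $\bar t_j=\max(-R,\min(R,t_j))$. Since
$|v_j\cdot x|<R$, the integer $v_j\cdot x-\bar t_j$ has the sign of
$v_j\cdot x-t_j$, and its absolute value is at most $2R-1$. Define
$$
W=\sum_{j=1}^k(2R)^{k-j}v_j,\qquad
\rho(\theta)=\sum_{j=1}^k(2R)^{k-j}\bar t_j .
$$
In the sum
$W\cdot x-\rho(\theta)=\sum_j(2R)^{k-j}(v_j\cdot x-\bar t_j)$, the first
nonzero term outweighs all later terms together, because
$(2R-1)\sum_{i>j}(2R)^{k-i}<(2R)^{k-j}$. This proves~(ii). Claim~(i) holds
because $\log(2R)=O(m^3)$ and $k\le m+1$.

It remains to describe the circuit. The numbers $\alpha_j$, $g_j$, $c_{ji}$
and $R$ depend only on $w$, and are computed in advance. From $\theta$ we
compute all $\theta_j$ in parallel; the denominator of $\alpha_j$ is a power
of~2, so this takes a multiplication, an addition and a shift. Then we compute
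all $t_j$ in parallel, then all $\bar t_j$, and finally $\rho(\theta)$. All
numbers have length polynomial in $m+b$. By~(F2), each of the four layers has
depth $O(\log(m+b))$.
\end{proof}

\begin{lemma}\label{lem:sign}
There is a constant $c_1$ such that, for all $w\in\mathbb{R}^n$ and
$\theta\in\mathbb{R}$, each of the conditions $w\cdot x>\theta$ and
$w\cdot x<\theta$ on $x\in\{0,1\}^n$ is expressed by a Boolean formula in
which each $x_i$ occurs at most $(i+1)^{c_1}$ times. For rational $w$ and
$\theta$, these formulas can be computed in polynomial time.
\end{lemma}

\begin{proof}
Let $n\ge1$. We may assume that $w$ and $\theta$ are integral. For rational
data, we clear the denominators. For real data, prescribing the signs of the
$2^n$ numbers $w\cdot x-\theta$ gives a homogeneous system of linear equations
and strict inequalities in $(w,\theta)$ with integer coefficients. It has a
real solution, hence a rational one, hence an integral one.

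Let $n_0=n$ and $n_{j+1}=\lfloor\sqrt{n_j}\rfloor$, up to the first index $J$
with $n_J=1$. For $j=0,\dots,J$ we construct a fixed vector
$w^{(j)}\in\Z^{n_j}$ and an integer $\theta^{(j)}$ that depends only on the
variables $x_i$ with $i>n_j$. All these integers have $c_0n_j^4$ bits, and
\begin{equation}\label{stage}
\sgn(w\cdot x-\theta)=
\sgn\Big(\sum_{i\le n_j}w^{(j)}_ix_i-\theta^{(j)}\Big).
\end{equation}
For $j=0$, apply Lemma~\ref{lem:reduce} to $w$, and take $w^{(0)}=W$ and the
constant $\theta^{(0)}=\rho(\theta)$. To pass from $j$ to $j+1$, first compute
$$
\theta'=\theta^{(j)}-\sum_{n_{j+1}<i\le n_j}w^{(j)}_ix_i ,
$$
which has $b=c_0n_j^4+n_j$ bits. Then apply Lemma~\ref{lem:reduce}, with this
$b$, to the first $n_{j+1}$ entries of $w^{(j)}$, and take $w^{(j+1)}=W$ and
$\theta^{(j+1)}=\rho(\theta')$. This preserves~(\ref{stage}).

By~(F2) and Lemma~\ref{lem:reduce}, $\theta^{(j+1)}$ is computed from
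$\theta^{(j)}$ and the variables $x_i$ with $n_{j+1}<i\le n_j$ by a circuit of
depth at most $C\log n_j$, where $C$ is an absolute constant. We connect these
circuits in sequence, and finish by comparing $w^{(J)}_1x_1$ with
$\theta^{(J)}$, which takes constant depth $C'$.

If $n_{j+1}<i\le n_j$, then $n_j<i^2$. So every path from $x_i$ to the output
has length at most
$$
C'+C\sum_{h\ge j}\log n_h\le C'+2C\log n_j\le C'+4C\log i .
$$
The bound $C'+4C\log i$ also holds for $i=1$. Unfold the circuit into a
formula. A binary tree has at most $2^h$ leaves at depth at most $h$, so $x_i$
occurs at most $2^{C'}i^{4C}$ times. The whole formula has depth at most
$C'+2C\log n$, so it can be written down in polynomial time.
\end{proof}

\noindent{\bf Proposition~\ref{prop:occ}.}
{\it There is a constant $c$ such that the truth function $f(x_1,\dots,x_n)$
of every standard aggregate is expressed by a Boolean formula in which each
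$x_i$ occurs at most $i^c$ times. For rational weights and bound, this formula
can be computed in polynomial time.}

\begin{proof}
Call a \emph{test} a condition as in Lemma~\ref{lem:sign}, or the disjunction
or exclusive or of some of the variables. We first check that a bounded number
of tests decides whether the value of $op$ is less than, equal to or greater
than $N$.
\begin{itemize}
\item For $sum$ we use the sign of $w\cdot x-N$. For $count$ we do the same
with all weights equal to~1.
\item For $avg$ we use the sign of $\sum_i(w_i-N)x_i$ and the disjunction of
all variables.
\item For $min$ we use the disjunction of the $x_i$ with $w_i<N$ and the
disjunction of the $x_i$ with $w_i=N$. The case of $max$ is symmetric.
\item For $prod$, the sign of the product is determined by the disjunction of
the $x_i$ with $w_i=0$ and the exclusive or of the $x_i$ with $w_i<0$. This
settles the comparison unless the product and $N$ have the same nonzero sign.
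In that case we also use the sign of
$$
\Lambda(x)=\sum_{i:\,w_i\ne0}x_i\ln|w_i|-\ln|N| .
$$
\end{itemize}
For the algorithmic claim, $\Lambda$ has to be replaced by a rational form.
Let $b$ be the total length of the rational weights and bound. Then
$e^{\Lambda(x)}$ is a quotient of positive integers not exceeding $2^b$, so
either $\Lambda(x)=0$ or $|\Lambda(x)|\ge2^{-b}$. In polynomial time we
approximate each logarithm to within $2^{-b-2}/(n+1)$. Comparing the resulting
form with $2^{-b-1}$ and with $-2^{-b-1}$ gives the sign of $\Lambda(x)$.

By Lemma~\ref{lem:sign}, $f$ therefore has a formula in which each $x_i$
occurs at most $(i+1)^{c_2}$ times, for an absolute constant $c_2$. Let
$\varphi_0$ and $\varphi_1$ be the results of substituting 0 and 1 for $x_1$ in
it. Then
$$
\varphi_0\oplus\big(x_1\wedge(\varphi_0\oplus\varphi_1)\big)
$$
expresses $f$. It contains $x_1$ once, and for $i\ge2$ it contains $x_i$ at
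most $3(i+1)^{c_2}\le i^{2c_2+2}$ times.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}

\begin{lemma}\label{lem:tree}
Let $c\ge0$ be a real number. Consider a tree with $s$ nodes in which each leaf
carries a variable or a constant, and each inner node carries a Boolean
function of its children. Number the children of each node in order of
nonincreasing subtree size, and suppose that the function at each node is given
by a Boolean formula with at most $i^c$ occurrences of its $i$-th argument.
Then substituting these formulas into each other gives a formula for the tree
with at most $s^{c+1}$ occurrences of variables.
\end{lemma}

\begin{proof}
By induction on the tree. The claim is clear for a leaf. If the subtrees of
the root have sizes $s_1\ge s_2\ge\cdots$, then $is_i\le s$, and the number of
occurrences is at most
$$
\sum_ii^cs_i^{c+1}=\sum_i(is_i)^cs_i\le s^c\sum_is_i\le s^{c+1}.\qedhere
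$$
\end{proof}

When we use this lemma, we simplify away constants and double negations after
every substitution. The size of the result is then $O(s^{c+1})$, and for fixed
$c$ the construction takes polynomial time.

\medskip\noindent{\bf Proposition~\ref{prop:main}.}
{\it There is a constant $c$ such that every formula $F$ of size $s\ge2$ whose
aggregates are standard is strongly equivalent to a propositional formula
that contains only atoms of $F$, has size at most $s^c$ and has depth at most
$c\log s$. If the weights and bounds are rational numbers written in binary,
this formula can be computed in polynomial time.}

\begin{proof}
For every atom $a$ of $F$ take Boolean variables $x_a$ and $y_a$, standing for
$a\in X$ and $a\in Y$. The truth functions of $\wedge$, $\vee$ and $\to$ have
formulas that use each argument once. So, by Proposition~\ref{prop:occ},
Lemma~\ref{lem:tree} applies to the syntax tree of every subformula $H$ of
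$F$. It gives a Boolean formula $\psi_H$ of size $s^{O(1)}$, in the variables
$x_a$, that expresses $X\models H$.

Now modify the syntax tree of $F$. Label each leaf $a$ with $y_a$. Directly
above the node of each compound subformula $H$, insert a conjunction whose
other child is a new variable $t_H$. The new tree has at most $3s$ nodes.
By~(\ref{pair}), if each $t_H$ has the truth value of $X\models H$, then the
tree computes the truth value of $(Y,X)\models F$. Apply Lemma~\ref{lem:tree}
to it, and substitute $\psi_H$ for each $t_H$. We obtain a Boolean formula
$\varphi$ of size $s^{O(1)}$, in the variables $x_a$ and $y_a$, that expresses
$(Y,X)\models F$ whenever $Y\subseteq X$.

By~(F3) we may assume that $\psi_F$ and $\varphi$ have depth $O(\log s)$ and
are formed from literals and constants by $\wedge$ and $\vee$. We write the
constants as $\top$ and $\bot$. Let $E$ be the conjunction of the formulas
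$a\vee\neg a$ for all atoms $a$ of $F$, arranged as a balanced tree. Let
$\Psi$ be $\psi_F$ with $a$ in place of each $x_a$. Let $\Phi$ be obtained from
$\varphi$ by replacing its literals as follows:
$$
x_a\mapsto\neg\neg a,\qquad\neg x_a\mapsto\neg a,\qquad
y_a\mapsto a,\qquad\neg y_a\mapsto(a\to E).
$$
The translation of $F$ is
$$
G=\neg\neg\Psi\wedge(E\vee\Phi).
$$
It has depth $O(\log s)$, and hence size $s^{O(1)}$. For rational data, every
step above takes polynomial time.

Take any pair $(Y,X)$. By~(P2), it satisfies $\neg\neg\Psi$ iff $X\models F$.

{\bf Case 1}: $X$ and $Y$ contain the same atoms of $F$. Then
$(Y,X)\models E$. So $(Y,X)\models G$ iff $X\models F$, and by~(P1) this is
equivalent to $(Y,X)\models F$.

{\bf Case 2}: some atom of $F$ belongs to $X\setminus Y$. Then
$(Y,X)\not\models E$, while $X\models E$. By~(\ref{pair}), $(Y,X)\models a\to E$
iff $a\notin Y$. Thus each literal of $\varphi$ is true iff $(Y,X)$ satisfies
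the formula that replaces it. By~(P3), $(Y,X)\models E\vee\Phi$ iff
$(Y,X)\models F$. The latter condition implies $X\models F$, so it is also
equivalent to $(Y,X)\models G$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

Fix an admissible pair $(\ell,d)$ and the tree from Section~\ref{sec:mon}. Let
$\At_v$ be the set of atoms of $D_v$. In this subsection atoms also serve as
Boolean variables. The \emph{density} of a subset of a finite set is the
fraction of the elements that belong to it. For $0\le t<K$, let $I(t)$ be the
subset of $\{0,\dots,4\ell-1\}$ such that $t=\sum_{i\in I(t)}2^i$.

A \emph{front of height $h$} ($1\le h\le d$) is a nonempty set of nodes at
distance $h$ from the leaves below them. For a front $V$, let $\Omega_V$ be the
set of all functions that assign a number in $\{0,\dots,K-1\}$ to each inner
node of the subtrees rooted in $V$. For $\sigma\in\Omega_V$ and a node $v$ of
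these subtrees, we define two subsets of $\At_v$. If $v$ is a leaf, then
$X^+_v(\sigma)=\{z_v\}$ and $X^-_v(\sigma)=\emptyset$. Otherwise
\begin{align*}
X^+_v(\sigma)&=\{z_{v,t}:t\le K-\sigma(v)\}\cup
 \bigcup_{i\in I(\sigma(v))}X^+_{vi}(\sigma),\\
X^-_v(\sigma)&=\{z_{v,t}:t<K-\sigma(v)\}\cup
 \bigcup_{i\in I(\sigma(v))}\At_{vi}\cup
 \bigcup_{i\notin I(\sigma(v))}X^-_{vi}(\sigma).
\end{align*}
By induction, $X^+_v(\sigma)\models D_v$ and $X^-_v(\sigma)\not\models D_v$.
Indeed, the sum in~(\ref{hard}) is at least $\sigma(v)+(K-\sigma(v))$ for the
first set, and at most $\sigma(v)+(K-\sigma(v)-1)$ for the second.

Let $X^+_V(\sigma)$ and $X^-_V(\sigma)$ be the unions of these sets over
$v\in V$. A monotone Boolean formula $\varphi$ \emph{separates} a set
$S\subseteq\Omega_V$ if
$$
X^+_V(\sigma)\models\varphi\quad\text{and}\quad
X^-_V(\sigma)\not\models\varphi\qquad\text{for all }\sigma\in S .
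$$

\begin{lemma}\label{lem:halve}
If $\varphi$ separates a set $S\subseteq\Omega_V$ of density greater than
$1/K$, then $\varphi$ is a conjunction or a disjunction, and one of its two
immediate subformulas separates a set containing at least half of the elements
of $S$.
\end{lemma}

\begin{proof}
A constant separates no nonempty set. From the definitions,
$$
X^+_V(\sigma)\setminus X^-_V(\sigma)=\{z_{v,K-\sigma(v)}:v\in V\}.
$$
So an atom that separates $S$ has the form $z_{v,t}$ with $v\in V$, and
$\sigma(v)=K-t$ for all $\sigma\in S$. Then the density of $S$ is at most
$1/K$, contrary to the assumption.

If $\varphi$ is $\varphi_1\vee\varphi_2$, then for each $\sigma\in S$ the set
$X^-_V(\sigma)$ satisfies neither subformula, and $X^+_V(\sigma)$ satisfies at
least one. Choose a subformula that $X^+_V(\sigma)$ satisfies for at least half
of the elements $\sigma$ of $S$. The case of a conjunction is dual.
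\end{proof}

\begin{lemma}\label{lem:amplify}
Let $V$ be a front of height $h\ge2$, and let $\varphi$ separate a set
$S\subseteq\Omega_V$ of density at least $2^{-\ell/4}$. Then there are a front
$V'$ of height $h-1$ and a monotone formula $\varphi'$, not deeper than
$\varphi$, that separates a subset of $\Omega_{V'}$ of density at least
$2^{-\ell/8-2}$.
\end{lemma}

\begin{proof}
Let $\alpha=2^{-\ell/4}$ and $\beta=(\alpha/2)^{1/4}$. We write numbers below
$K$ with four digits in base $2^\ell$, numbered $0,\dots,3$ from the least
significant. Digit $j$ corresponds to the front
$$
V_j=\{vi:v\in V,\ j\ell\le i<(j+1)\ell\}.
$$
With $T=\{0,\dots,K-1\}^V$ we have
$$
\Omega_V=T\times\Omega_{V_0}\times\Omega_{V_1}\times\Omega_{V_2}\times
\Omega_{V_3}.
$$
For $a\in T$, let $S_a\subseteq\Omega_{V_0}\times\dots\times\Omega_{V_3}$ be
the fiber of $S$ over $a$, and let $P_{a,j}$ be the projection of $S_a$ to
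$\Omega_{V_j}$.

\medskip\noindent{\bf Step 1: choosing a digit.}
The density of $S_a$ is at least $\alpha/2$ for at least a fraction $\alpha/2$
of all $a\in T$. The set $S_a$ is contained in the product of its four
projections, so for each such $a$ one of the projections has density at least
$\beta$. Hence we can fix $j$ such that the set
$$
A=\{a\in T:P_{a,j}\text{ has density at least }\beta\}
$$
has density at least $\alpha/8$ in $T$.

\medskip\noindent{\bf Step 2: choosing two elements of $A$.}
Call $a,b\in T$ equivalent if there is an integer $e$ such that, for every
$v\in V$, digit $j$ of $a(v)$ minus digit $j$ of $b(v)$ equals $e$, and the
other digits of $a(v)$ and $b(v)$ agree. Every equivalence class has an element
$a$ such that digit $j$ of $a(v)$ is 0 for some $v\in V$. So the number of
classes is at most $|V|\,2^{-\ell}|T|$, and this is at most $2^{-\ell/2}|T|$
because $|V|\le(4\ell)^d$. Consequently some class contains
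$$
r\ge(\alpha/8)\,2^{\ell/2}=2^{\ell/4-3}
$$
elements of $A$. Since $\ell\ge32$, we have $r\beta\ge2^{3\ell/16-13/4}\ge2$.

For a uniformly random element of $\Omega_{V_j}$, let $g$ be the number of
these $r$ elements $a$ for which it belongs to $P_{a,j}$. The mean $\gamma$ of
$g$ is at least $r\beta\ge2$. So the mean of $g(g-1)$ is at least
$\gamma^2-\gamma\ge\gamma^2/2\ge r^2\beta^2/2$. This mean is the sum of the
densities of $P_{a,j}\cap P_{b,j}$ over fewer than $r^2$ ordered pairs with
$a\ne b$. Hence there are distinct equivalent $a$ and $b$ such that
$P=P_{a,j}\cap P_{b,j}$ has density at least
$$
\beta^2/2=2^{-\ell/8-3/2}.
$$
Exchanging $a$ and $b$ if necessary, we have $a(v)>b(v)$ for every $v\in V$.

\medskip\noindent{\bf Step 3: restricting $\varphi$.}
Let
\begin{align*}
V'&=\{vi:v\in V,\ i\in I(a(v))\setminus I(b(v))\},\\
U&=\bigcup_{v\in V}\Big(\{z_{v,t}:t\le K-a(v)\}\cup
 \bigcup_{i\in I(a(v))\cap I(b(v))}\At_{vi}\Big).
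\end{align*}
The set $V'$ is nonempty because $a(v)>b(v)$, and it is contained in $V_j$
because $a(v)$ and $b(v)$ differ only in digit $j$. Let $S'$ be the projection
of $P$ to $\Omega_{V'}$. Its density is at least that of $P$. Let $\varphi'$ be
$\varphi$ with the constant 1 in place of the atoms of $U$.

Take $\omega\in S'$. By the definition of $P$, there are $\sigma,\tau\in S$
that both extend $\omega$, such that $\sigma$ agrees with $a$ on $V$ and $\tau$
agrees with $b$ on $V$. We claim that
\begin{equation}\label{incl}
X^+_V(\sigma)\subseteq U\cup X^+_{V'}(\omega),\qquad
U\cup X^-_{V'}(\omega)\subseteq X^-_V(\tau).
\end{equation}
Fix $v\in V$. For the first inclusion, the atoms $z_{v,t}$ in $X^+_V(\sigma)$
belong to $U$. For $i\in I(a(v))$, either $i\in I(b(v))$ and
$\At_{vi}\subseteq U$, or $vi\in V'$ and $X^+_{vi}(\sigma)=X^+_{vi}(\omega)$.
For the second inclusion, $t\le K-a(v)$ implies $t<K-b(v)$. The set
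$X^-_V(\tau)$ contains $\At_{vi}$ for every $i\in I(b(v))$, and it contains
$X^-_{vi}(\tau)=X^-_{vi}(\omega)$ for every $vi\in V'$.

Since $\varphi$ is monotone and separates $S$, it follows from~(\ref{incl})
that $X^+_{V'}(\omega)$ satisfies $\varphi'$ and $X^-_{V'}(\omega)$ does not.
So $\varphi'$ separates $S'$.
\end{proof}

\begin{lemma}\label{lem:monotone}
There is a constant $\varepsilon>0$, independent of $\ell$ and $d$, such that
every monotone Boolean formula classically equivalent to $D(\ell,d)$ has at
least $s^{\varepsilon d}$ leaves, where $s$ is the size of $D(\ell,d)$.
\end{lemma}

\begin{proof}
We show by induction on $h$ that if $V$ is a front of height $h$, and
$\varphi$ separates a subset of $\Omega_V$ of density at least $2^{-\ell/8-2}$,
then the depth of $\varphi$ is at least $h(\ell/8-2)$. We can apply
Lemma~\ref{lem:halve} $\ell/8-2$ times in a row, because the density stays at
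least $2^{-\ell/4}>1/K$. This gives a subformula, whose depth is smaller than
that of $\varphi$ by at least $\ell/8-2$, that separates a set of density at
least $2^{-\ell/4}$. If $h=1$, we are done. If $h\ge2$, apply
Lemma~\ref{lem:amplify} to this subformula, and then the induction hypothesis.

Let $V$ consist of the root. A monotone formula equivalent to $D(\ell,d)$
separates all of $\Omega_V$, so its depth is at least
$d(\ell/8-2)\ge d\ell/16$. If some such formula has $L$ leaves, then $L\ge2$,
and~(F3) and~(\ref{hardsize}) give
$$
\kappa\log L\ge d\ell/16\ge(d\log s)/80 .
$$
Take $\varepsilon=1/(80\kappa)$.
\end{proof}

\noindent{\bf Proposition~\ref{prop:lower}.}
{\it There is a constant $\varepsilon>0$ with the following property. Let
$(\ell,d)$ be admissible, let $s$ be the size of $D=D(\ell,d)$, and let $q$ be
an atom not occurring in $D$. Then
\begin{enumerate}
\item[(a)] every nested expression strongly equivalent to $D$, and
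\item[(b)] every nondisjunctive program strongly equivalent to $D\to q$
\end{enumerate}
has size at least $s^{\varepsilon d}$.}

\begin{proof}
Let $X$ be the set of all atoms, and let $Y$ range over the sets of atoms of
$D$. By~(P3), $(Y,X)\models D$ iff $Y\models D$. For a nested expression $G$,
let $G^*$ be the monotone Boolean formula obtained by replacing every maximal
subformula of the form $\neg H$, and every remaining $\bot$, with its truth
value under $X$. By~(P2) and~(P3), for every $Z\subseteq X$,
\begin{equation}\label{star}
(Z,X)\models G\quad\text{iff}\quad Z\models G^* .
\end{equation}

(a) If $G$ is strongly equivalent to $D$, then $Y\models G^*$ iff
$Y\models D$. Replace by 0 the atoms of $G^*$ that do not occur in $D$, and
apply Lemma~\ref{lem:monotone}.

(b) Let $\Pi$ be a finite nondisjunctive program strongly equivalent to
$D\to q$. The pair $(Y\cup\{q\},X)$ satisfies $D\to q$, so it satisfies $\Pi$.
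In particular, $X\models\Pi$. Consider a rule $G\to h$ of $\Pi$ with $h\ne q$.
If $(Y,X)\models G$, then $(Y\cup\{q\},X)\models G$ by~(\ref{star}) and the
monotonicity of $G^*$, and so $h$ is an atom in $Y$. Thus $(Y,X)$ satisfies all
rules whose head is not $q$. As $q\notin Y$, we obtain
\begin{align*}
Y\models D
&\quad\text{iff}\quad(Y,X)\not\models D\to q\\
&\quad\text{iff}\quad(Y,X)\not\models\Pi\\
&\quad\text{iff}\quad Y\models G^*\text{ for some rule }G\to q\text{ of }\Pi .
\end{align*}
The number of leaves in the disjunction of these formulas $G^*$ is at most the
size of $\Pi$. We conclude as in~(a).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}

The \emph{skeleton} of a weight expression is its syntax tree, with the atoms
and the maximal subformulas of the form $\neg G$ regarded as variables. Its
inner nodes carry monotone truth functions.

\begin{lemma}\label{lem:skeleton}
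Let $F$ be a weight expression of size $s\ge2$. If the function computed by its
skeleton has a monotone formula with at most $L$ occurrences of variables
($L\ge1$), then $F$ is strongly equivalent to a nested expression of size
$L\cdot s^{O(1)}$ that contains only atoms of $F$.
\end{lemma}

\begin{proof}
Simplify away the constants in the monotone formula, and replace its variables
by the atoms and negations for which they stand. By~(P3), the result is
satisfied by the same pairs as $F$. For each of these negations $\neg G$, apply
Proposition~\ref{prop:main} to $G$ (unless $G$ is an atom or $\bot$; an
aggregate without arguments is simply replaced by $\top$ or $\bot$). Then
rewrite every implication $H\to H'$ as $\neg H\vee H'$. This gives a nested
expression $G'$ of size $s^{O(1)}$ that is classically equivalent to $G$.
By~(P2), we can replace $\neg G$ with $\neg G'$.
\end{proof}

\noindent{\bf Proposition~\ref{prop:upper}.}
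{\it
\begin{enumerate}
\item[(a)] For every $k$ there is a constant $c$ such that every weight
expression of size $s\ge4$, with weights at most $s^k$ and nesting depth at
most $d$ ($d\ge1$), is strongly equivalent to a nested expression of size at
most $s^{\,c\min(d,\,\log s/\log\log s)}$.
\item[(b)] There is a constant $c$ such that every cardinality expression of
size $s\ge2$ is strongly equivalent to a nested expression of size at most
$s^c$.
\end{enumerate}
No new atoms are needed in either case.}

\begin{proof}
By Lemma~\ref{lem:skeleton}, it is enough to find monotone formulas of the
stated sizes for the skeleton. We use the identity
\begin{equation}\label{expand}
f=f|_{x_1=0}\vee(x_1\wedge f|_{x_1=1}),
\end{equation}
which holds for every monotone $f$.

(a) Repeat each variable according to its weight and apply~(F4). This shows
that every condition $w\cdot x\ge N$ with at most $s$ variables and integer
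weights in $[0,s^k]$ has a monotone formula with at most $s^{c_3}$ leaves,
where $c_3$ depends only on $k$. Using these formulas for the aggregates of the
skeleton gives at most $s^{c_3d+1}$ occurrences of variables.

For the other bound, let $\lambda=\log s/\log\log s$, so that
$(\log s)^\lambda=s$ and $\lambda\ge1$. Consider an aggregate of the skeleton
with $n$ arguments, in any order, and let $m=\min(n,\lfloor\log s\rfloor)$.
Expand its truth function by~(\ref{expand}) successively in $x_1,\dots,x_m$,
and use the formulas of the previous paragraph for the $2^m\le s$ functions
that remain. The variable $x_1$ occurs once. For $2\le i\le m$, the variable
$x_i$ occurs $2^{i-1}$ times, and $2^{i-1}\le i^\lambda$ because $(t-1)/\log t$
increases for $t>1$. For $i>m$ we have $i>\log s$, and $x_i$ occurs at most
$s^{c_3+1}\le i^{(c_3+1)\lambda}$ times. Lemma~\ref{lem:tree} now gives a
monotone formula with at most $s^{(c_3+1)\lambda+1}$ occurrences of variables.

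(b) For a set $I$ of indices, let $T_t(I)$ be the condition
$\sum_{i\in I}x_i\ge t$. Divide $\{2,\dots,n\}$ into the blocks
$$
I_j=\{i\le n:2^{2^j}\le i<M_j\},\qquad M_j=2^{2^{j+1}}\qquad(j\ge0).
$$
By~(F4), every $T_r(I_j)$ has a monotone formula with at most $M_j^{c_4}$
leaves, for an absolute constant $c_4$. We expand $T_t(\{2,\dots,n\})$ by
applying
$$
T_t(I_j\cup I_{j+1}\cup\cdots)=
\bigvee_{r=0}^{|I_j|}\big(T_r(I_j)\wedge T_{t-r}(I_{j+1}\cup\cdots)\big)
$$
for $j=0,1,\dots$, until no index is left. Since $|I_j|+1\le M_j$, a variable
$x_i$ with $i\in I_j$ occurs at most
$$
M_0M_1\cdots M_j\cdot M_j^{c_4}\le M_j^{c_4+2}\le i^{2c_4+4}
$$
times. By~(\ref{expand}), $T_t(\{1,\dots,n\})$ then has a monotone formula in
which each $x_i$ occurs at most $i^{2c_4+5}$ times. The claim follows from
Lemma~\ref{lem:tree}.
\end{proof}

\section{Conclusions}\label{sec:concl}

Standard aggregates, with any weights and any nesting, can be replaced by
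strongly equivalent propositional formulas at polynomial cost and without new
atoms. If the target is restricted to nested expressions, the cost stays
polynomial for cardinality expressions, and becomes
$s^{\Theta(\log s/\log\log s)}$ for weight expressions with polynomially
bounded weights. We have not tried to optimize the exponents. They are large,
so these results measure the succinctness of the languages and are not meant as
a method for implementing solvers.

\end{document}
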